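# Sharp Rates for Convex Empirical Risk Minimization via Half-Space Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case excess risk of empirical risk minimization in stochastic convex optimization, for every compact convex domain and every norm. It is the sum of two terms. One is the Rademacher complexity of linear losses. The other is a majorizing-measure integral in which half-spaces take the place of balls. The characterization has three features:

1. It is tight up to an absolute constant, with no logarithmic factors and no regularity assumptions.
2. It does not depend on tie-breaking. The upper bound covers all exact and approximate minimizers, and the lower bound holds even for the best exact minimizer.
3. It can be evaluated. We obtain the exact rate on the unit ball of every norm, and on the Euclidean ball when gradients are averages of sparse vectors.

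## 1 Introduction

This paper is about learning a convex model from $n$ independent examples. Two methods are standard:

1. Run stochastic gradient descent, or a variant suited to the geometry.
2. Give the empirical risk to a solver and accept the minimizer that it returns.

We study the second, known as empirical risk minimization (ERM) or sample average approximation. It can overfit on problems where the first succeeds [12].

Given a domain, and a norm in which the losses are Lipschitz, how many examples does ERM need? Several natural answers fail:

1. The rate of uniform convergence is too pessimistic. On the Euclidean ball in $\mathbb R^d$, it asks for $d/\varepsilon^2$ examples to reach accuracy $\varepsilon$, and ERM needs far fewer [3, 5].
2. The complexity of linear losses is too optimistic. On the same ball it does not depend on $d$, while the sample complexity of ERM does [5].
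3. The dimension is too crude once the domain and the norm have different shapes. It can overestimate the error by a polynomial factor (Section 4.2).
4. A packing at a single scale does not suffice either, since errors from different scales can add up (Section 4.3).

### 1.1 What Others Do

Shalev-Shwartz, Shamir, Srebro and Sridharan [12] showed that ERM needs $\Omega(\log d)$ examples on the Euclidean ball. Feldman [5] raised this to $\Omega(d/\varepsilon+1/\varepsilon^2)$, treated $\ell_p$ balls as well, and asked for the true sample complexity. His losses are maxima over random families of caps.

The closest work is by Carmon, Livni and Yehudayoff [3]. When the domain is the unit ball of the norm, they show that $O(d\ln(1/\varepsilon)/\varepsilon)$ examples suffice, in addition to those needed for linear losses. For $\ell_p$ balls this matches Feldman's bound up to the logarithm. The Euclidean rate is recorded without the logarithm in [4], where the upper bound is attributed to [3]. We know of no earlier matching bounds for a general domain and norm, even up to logarithms.

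Feldman's instances have both good and bad empirical minimizers. Burla and Livni [2] recently constructed an instance, in dimension linear in $n$, whose minimizer is likely to be unique and to overfit. Their result extends to approximate minimizers.

### 1.2 What We Do

We answer the question for every domain and every norm. The quantity that we use counts how many points of the domain can be cut off from one another by hyperplanes, at all margins simultaneously. It combines the majorizing-measure functional of Fernique and Talagrand [6, 13] with a margin version of Tukey's depth [14]. A related notion at one scale is the convexified packing of [1].

The upper bound starts from the Bregman decomposition of [3] and from offset symmetrization [7, 15]. The new step turns any overfitting into separating hyperplanes, by truncating the losses at dyadic thresholds.

The lower bound arranges caps like Feldman's in a tree. The obstacle is that a half-space, unlike a small ball, can reach into distant branches. We control this by an extremal choice of the underlying measure.

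Section 3 states the theorem and Section 4 evaluates it in three settings.

## 2 Stochastic Convex Optimization with ERM

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $K$ be the unit ball of its dual. Let $X\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\asymp$ for equality up to such constants.

**Assumption 2.1.** Each loss $f:X\to\mathbb R$ is convex and $1$-Lipschitz with respect to $\|\cdot\|$.

Thus $K$ is the set of permitted gradients. Adding a constant to a loss changes nothing below, so integrability is not an issue. Learning proceeds as follows:

1. A sample $S=(f_1,\dots,f_n)$ is drawn independently from a distribution $P$ on losses.
2. The learner returns a minimizer $x\in X$ of $F_S=\frac1n\sum_i f_i$.
3. It pays $F(x)-F^*$, where $F=\mathbf E f$ and $F^*=\min_XF$.

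The worst and the best choices among the minimizers give
$$
\mathcal E_n^+=\sup_P\mathbf E\max_{x\in\arg\min F_S}\big(F(x)-F^*\big),\qquad
\mathcal E_n^-=\sup_P\mathbf E\min_{x\in\arg\min F_S}\big(F(x)-F^*\big).
$$
The worst-case expected excess risk of every ERM rule lies between these two numbers.

## 3 The Excess Risk of ERM

We describe two sources of error, and then state that together they determine the rate.

### 3.1 Linear Losses

Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs. The complexity of linear losses is
$$
R_n=\sup_Q\ \mathbf E\max_{x,y\in X}\Big\langle\frac1n\sum_{i=1}^n\sigma_ig_i,\ x-y\Big\rangle ,
$$
where the $g_i$ are drawn independently from a distribution $Q$ on $K$. Taking $Q$ to be a point mass and using Khinchine's inequality gives
$$
R_n\ge \frac{\Delta}{2\sqrt n}. \tag{1}
$$

### 3.2 Half-Space Depth

Suppose that each of $N$ points is separated from all the others by a hyperplane with margin $r$. A convex loss can then charge $r$ to any subset of the points and nothing to the rest. If each point is charged with probability about $(\ln N)/n$, some point is likely to escape all $n$ examples. This is the mechanism in [5].

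To account for all margins at once, let $\mu$ be a finitely supported probability measure on $X$. The *depth* of $x$ at margin $r$ is
$$
\operatorname{dep}_\mu(x,r)=\min_{g\in K}\ \mu\{y:\langle g,x-y\rangle<r\}.
$$
It is nondecreasing in $r$ and equals $1$ for $r>\Delta$. Define
$$
\Gamma_n=\sup_\mu\ \mathbf E_{x\sim\mu}\int_0^\infty\min\Big\{n,\ \ln\frac1{\operatorname{dep}_\mu(x,r)}\Big\}\,dr .
$$
Clearly $\Gamma_n\le n\Delta$.

### 3.3 Risk Analysis

The following theorem is our main result. Its proof occupies the appendices.

**Theorem 3.1 (Excess Risk of ERM).** *Under Assumption 2.1, for every norm, every domain $X$ and every $n\ge1$,*
$$
c\Big(R_n+\frac{\Gamma_n}n\Big)\ \le\ \mathcal E_n^-\ \le\ \mathcal E_n^+\ \le\ C\Big(R_n+\frac{\Gamma_n}n\Big).
$$
*Moreover, for every $P$,*
$$
\mathbf E\max_{x\in X}\Big[F(x)-F^*-3\big(F_S(x)-\min_XF_S\big)\Big]\le C\Big(R_n+\frac{\Gamma_n}n\Big). \tag{2}
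$$

By (2), an optimization error of $\alpha$ adds at most $3\alpha$ to the bound. Replacing one example changes the maximum in (2) by at most $6\Delta/n$. By McDiarmid's inequality, the bound therefore also holds with probability $1-\delta$, after adding $5\Delta\sqrt{\ln(1/\delta)/n}$.

The theorem also says when ERM loses nothing. For the Euclidean norm, the minimax rate over all algorithms is of order $\Delta/\sqrt n$ on every domain [9]. ERM attains this rate exactly when $\Gamma_n=O(\Delta\sqrt n)$.

## 4 Rates for Specific Geometries

Let $N(r)$ be the least number of balls of radius $r$ that cover $X$. Two simple estimates often determine $\Gamma_n$.

**Lemma 4.1.**

*(a) $\Gamma_n\le\int_0^\Delta\min\{n,\ln N(r/3)\}\,dr$.*

*(b) If $x_1,\dots,x_M\in X$ and $g_1,\dots,g_M\in K$ satisfy $\langle g_i,x_i-x_l\rangle\ge r$ whenever $i\ne l$, then $\Gamma_n\ge r\min\{n,\ln M\}$.*

*Proof.* Partition $X$ into at most $N(r/3)$ cells of diameter less than $r$. Every half-space in the definition of $\operatorname{dep}_\mu(x,r)$ contains the cell of $x$. Hence $\mathbf E\ln(1/\operatorname{dep}_\mu(x,r))$ is at most the entropy of the partition, which is at most $\ln N(r/3)$. This gives (a). For (b), take $\mu$ uniform on the $x_i$. ∎

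We also use a standard packing. For $1\le t\le d$, consider the vectors with $t$ nonzero entries, each equal to $\pm1/\sqrt t$. A random one has inner product above $1/2$ with a fixed one with probability at most $\min\{e^{-t/8},(4t/d)^{t/2}\}$. The first bound is Hoeffding's inequality. The second holds because the supports must share more than $t/2$ coordinates. Greedy selection therefore yields $M$ such vectors with
$$
\langle x_i,x_l\rangle\le\tfrac12\quad(i\ne l),\qquad \ln M\ge c\,t\ln(ed/t). \tag{3}
$$

### 4.1 Unit Balls

**Corollary 4.1.** *If $X$ is the unit ball of an arbitrary norm on $\mathbb R^d$, then*
$$
\mathcal E_n^-\asymp\mathcal E_n^+\asymp R_n+\min\{1,d/n\}.
$$

*Proof.* Since $N(r)\le(1+2/r)^d$, Lemma 4.1(a) gives $\Gamma_n\le C\min\{n,d\}$.

For the converse we use Milman's quotient of subspace theorem [8]. It provides a subspace $Y$ and a linear map $L:Y\to\mathbb R^k$, with $k\ge d/2$, such that
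$$
B_2^k\subset L(X\cap Y)\subset C_0B_2^k .
$$
Here $B_2^k$ is the Euclidean unit ball and $C_0$ is absolute. Take $e^{ck}$ or more unit vectors $u_i\in\mathbb R^k$ as in (3), with preimages $x_i\in X\cap Y$. The functional $x\mapsto\langle u_i,Lx\rangle/C_0$ has norm at most one on $Y$, so it extends to some $g_i\in K$. Lemma 4.1(b) applies with $r=1/(2C_0)$. ∎

In particular, every ERM rule has sample complexity $\Theta(d/\varepsilon+1/\varepsilon^2)$ on the Euclidean ball, for $\varepsilon\le c$.

### 4.2 Sparse Gradients

Let $X=B_2^d$, and let $K$ be the convex hull of the $s$-sparse Euclidean unit vectors. Then $\|x\|$ is the Euclidean length of the $s$ coordinates of $x$ that are largest in absolute value. The permitted losses include all convex losses with $s$-sparse gradients of length at most one, and all averages of such losses.

**Corollary 4.2.** *In this setting, with $m=\min\{n,d\}$,*
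$$
\mathcal E_n^-\asymp\mathcal E_n^+\asymp\frac1{\sqrt n}+\min\Big\{1,\ \frac{\sqrt{s\,m\ln(ed/m)}}n\Big\}.
$$

*Proof.* We have $R_n\asymp1/\sqrt n$ by (1) and $K\subset B_2^d$.

Schütt's theorem [11] says that $B_2^d$ is covered by $2^k$ cubes of half-width $e_k$, where $e_0=1$ and
$$
e_k\le C\sqrt{\ln(ed/k)/k}\quad(1\le k\le d),\qquad e_k\le C\,2^{-k/d}/\sqrt d\quad(k>d).
$$
Since $\|x\|\le\sqrt s\,\|x\|_\infty$, Lemma 4.1(a) gives
$$
\Gamma_n\le3\sqrt s\sum_{k=0}^{n-1}e_k\le C\sqrt{s\,m\ln(ed/m)}.
$$
Also $\Gamma_n\le2n$.

For the converse, use (3) with $t=\lceil m/\ln(ed/m)\rceil\le m$, so that $\ln M\ge cm$. Put $s'=\min\{s,t\}$ and $g_i=\sqrt{s'/t}\,x_i$. This is the average of the normalized restrictions of $x_i$ to the $s'$-subsets of its support, so $g_i\in K$. Lemma 4.1(b) gives
$$
\Gamma_n\ge cm\sqrt{s'/t}\ge c\min\big\{m,\sqrt{s\,m\ln(ed/m)}\big\}.
$$
This matches the upper bound both when $m=n$ and when $m=d$. ∎

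For example, take $s=d^{1/2}$ and $n=d^{3/2}$. The true rate is $d^{-3/4}$, while a bound containing the term $d/n$ gives at best $d^{-1/2}$.

### 4.3 A Domain Where Many Scales Contribute

Let $n=4^q$ with $q\ge1$, and let $d_j=2^j\sqrt n$. Take the Euclidean norm and
$$
X=\prod_{j=1}^q2^{-j}B_2^{d_j}.
$$
To cover $X$ at radius $O(2^{-j})$, ignore the blocks $i>j$ and cover each block $i\le j$ at radius $2^{i-2j}$. This shows that $\ln N(r)\le C\sqrt n/r$. Hence Lemma 4.1(a) gives $\Gamma_n\le C\sqrt n\ln n$, and no single scale in Lemma 4.1(b) gives more than $C\sqrt n$.

Now let $\mu$ be the product of the uniform measures on the packings (3), taken with $t=d_j$ and scaled by $2^{-j}$. Choosing $g$ within block $j$ shows that $\operatorname{dep}_\mu(x,2^{-j-1})\le e^{-cd_j}$ on the support of $\mu$. Thus $\Gamma_n\ge c\sum_j2^{-j}d_j=cq\sqrt n$.

So ERM has excess risk of order $(\ln n)/\sqrt n$ on this domain. Linear losses and single-scale packings each account for only $1/\sqrt n$.

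## 5 Conclusion

For convex Lipschitz losses, the worst-case excess risk of ERM is of order $R_n+\Gamma_n/n$ in every geometry. Its excess over the linear rate comes entirely from points that can be cut off by hyperplanes, and no rule for choosing among exact minimizers avoids it. We have not optimized the constants. We have also not treated losses whose range is assumed to be much smaller than $\Delta$, which [3] allows.

## Appendix A. Proof of the Upper Bound in Theorem 3.1

All quantities in the theorem scale linearly with $X$, so both appendices assume $\Delta=1$. Put $J=\lceil\log_2(2n)\rceil$ and $r_j=2^{-j}$. Then $1/(4n)\le r_J\le1/(2n)$.

Most of the work is in one lemma.

**Lemma A.1.** *Let $D_1,\dots,D_n$ be differentiable convex functions on $\mathbb R^d$, with gradients in $K$ and with values in $[0,1]$ on $X$. Then*
$$
\mathbf E_\sigma\max_{x\in X}\sum_{i=1}^n\big(\sigma_i-\tfrac12\big)D_i(x)\le C(\Gamma_n+J^2).
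$$

*Proof.* **Truncation.** For $1\le j\le J$, let $\psi_j$ be the convex function with
$$
\psi_j(0)=0,\qquad \psi_j'(u)=\min\{1,(u-r_j)_+/r_j\}.
$$
For $x\in X$ define
$$
w_j(x)=\big(\psi_j'(D_i(x))\big)_{i\le n}\in[0,1]^n,\qquad \Psi_j(x)=\sum_i\psi_j(D_i(x))\in[0,n].
$$
Let $m_j(x)=\#\{i:D_i(x)>r_j\}$, which is the support size of $w_j(x)$.

For $u\in[0,1]$ we have $\sum_jr_j\psi_j'(u)=(u-r_J)_+$ and $\sum_{j:r_j<u}r_j\le2u$. Therefore
$$
\sum_i\big(\sigma_i-\tfrac12\big)D_i(x)\le1+\sum_jr_j\Big(\langle\sigma,w_j(x)\rangle-\frac{m_j(x)}4\Big).
$$
For each $\sigma$, fix a maximizer $x(\sigma)$ of the left side. Call $j$ *active* if $\langle\sigma,w_j(x(\sigma))\rangle>m_j(x(\sigma))/4$. The maximum is then at most
$$
1+\sum_{j\text{ active}}r_j\,m_j(x(\sigma)). \tag{4}
$$

**Types.** Let $\tau=r_J/512$. The *type* of $\sigma$ records, for each $j$, whether $j$ is active, the number $m_j(x(\sigma))$, and $\lfloor\Psi_j(x(\sigma))/\tau\rfloor$. There are $e^{O(J^2)}$ types. So for some $\Lambda=O(J^2)$, the types of probability below $e^{-\Lambda}$ have total probability at most $1/n$. The maximum never exceeds $n$, so these types contribute at most $1$ to its expectation.

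Fix one of the other types, and let $\mu$ be the law of $x(\sigma)$ conditioned on it. (Using the law of the maximizer goes back to Fernique; see [13].) It remains to bound (4) for this type.

**Separation.** Fix an active $j$ and drop it from the notation. On the support of $\mu$, the number $m\ge1$ is constant and $\Psi$ varies by at most $\tau$. For $x$ in the support, set
$$
g=\frac1m\sum_i\psi'(D_i(x))\,\nabla D_i(x)\in K.
$$
Since $\psi$ is convex and $\psi'$ is $(1/r)$-Lipschitz,
$$
\psi'(u)(u-v)\ge\psi(u)-\psi(v)+\tfrac r2\big(\psi'(u)-\psi'(v)\big)^2 .
$$
For every $y$ in the support, we obtain
$$
\begin{aligned}
m\langle g,x-y\rangle&\ge\sum_i\psi'(D_i(x))\big(D_i(x)-D_i(y)\big)\\
&\ge-\tau+\frac r2\|w(x)-w(y)\|_2^2\\
&\ge-\tau+\frac r{4m}\|w(x)-w(y)\|_1^2 .
\end{aligned}
$$
The first line uses the convexity of the $D_i$. The last holds because $w(x)-w(y)$ has at most $2m$ nonzero entries. Since $\tau\le rm/512$, it follows that
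$$
\langle g,x-y\rangle<r/512\quad\Longrightarrow\quad\|w(x)-w(y)\|_1<m/8 .
$$

Suppose that $\sigma$ has the chosen type and that $y=x(\sigma)$ lies in this half-space. Because $j$ is active, $\langle\sigma,w(x)\rangle>m/4-m/8=m/8$. For fixed $x$, Hoeffding's inequality bounds the unconditional probability of this last event by $e^{-m/128}$. Hence
$$
\operatorname{dep}_\mu(x,r_j/512)\le e^{\Lambda-m_j/128}.
$$
Integrating over the disjoint intervals $(r_j/1024,\,r_j/512]$ gives
$$
\Gamma_n\ge\sum_{j\text{ active}}\frac{r_j}{1024}\Big(\frac{m_j}{128}-\Lambda\Big).
$$
So (4) is at most $1+2^{17}\Gamma_n+128\Lambda$. ∎

*Proof of (2).* Extend each loss to $\mathbb R^d$ by $x\mapsto\min_{y\in X}\{f(y)+\|x-y\|\}$, and convolve it with a smooth density of small support. This preserves convexity and the Lipschitz constant, and it changes the losses on $X$ by a uniformly small amount. We may therefore assume that the losses are differentiable, with gradients in $K$.

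Let $x^*$ minimize $F$ on $X$. Following [3], put
$$
g_f=\nabla f(x^*),\qquad D_f(x)=\tfrac12\big(f(x)-f(x^*)-\langle g_f,x-x^*\rangle\big).
$$
The functions $D_f$ satisfy the hypotheses of Lemma A.1. Write $P$ and $P_n$ for the true and empirical averages. Optimality of $x^*$ gives $\langle Pg,x-x^*\rangle\ge0$ on $X$. Also $\min_XF_S\le F_S(x^*)$. So the bracket in (2) is at most
$$
3\langle(P-P_n)g,\ x-x^*\rangle+2(P-3P_n)D(x).
$$
By symmetrization, the maximum of the first term has expectation at most $6R_n$.

For the second term, write $P-3P_n=2(P-P_n)-(P+P_n)$. Let $D_i=D_{f_i}$, and let $D_i'$ be independent copies. Jensen's inequality and symmetry give
$$
\begin{aligned}
\mathbf E\max_x(P-3P_n)D(x)&\le\frac1n\,\mathbf E\max_x\sum_i\big[2\sigma_i(D_i'-D_i)-(D_i'+D_i)\big](x)\\
&\le\frac4n\,\mathbf E\max_x\sum_i\big(\sigma_i-\tfrac12\big)D_i(x).
\end{aligned}
$$
Apply Lemma A.1 conditionally on the sample. By (1), $J^2/n\le CR_n$. This proves (2), and the bound on $\mathcal E_n^+$ follows. ∎

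## Appendix B. Proof of the Lower Bound in Theorem 3.1

We first handle the linear term.

**Lemma B.1.** $\mathcal E_n^-\ge cR_n$.

*Proof.* Translate $X$ so that $0\in X$. Let $h(g)=\max_{x\in X}\langle g,x\rangle\ge0$ and $\xi=\frac1n\sum_i\sigma_ig_i\in K$. Since $\xi$ is symmetric, we can choose $Q$ with
$$
\bar h:=\mathbf Eh(\xi)\ge R_n/4\ge1/(8\sqrt n).
$$
Changing one summand changes $h(\xi)$ by at most $2/n$, so $\operatorname{Var}h(\xi)\le1/n\le64\bar h^2$. By the Paley–Zygmund inequality, $h(\xi)\ge\bar h/2$ with probability at least $1/260$.

Put $\lambda=\bar h/4$ and
$$
\phi(x)=\max\{\langle g,x\rangle:g\in K,\ h(g)\le\lambda\}.
$$
This function is convex and $1$-Lipschitz, with $\phi(0)=0$ and $0\le\phi\le\lambda$ on $X$. Use the losses $f_i(x)=\frac12(\phi(x)-\sigma_i\langle g_i,x\rangle)$. Then $F=\phi/2$ and $F^*=0$.

When $h(\xi)\ge2\lambda$, every empirical minimizer $x$ satisfies $\langle\xi,x\rangle\ge h(\xi)-\lambda\ge h(\xi)/2$. The choice $g=\lambda\xi/h(\xi)$ then shows that $\phi(x)\ge\lambda/2$. ∎

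By (1) and $\Gamma_n\le n$, this lemma proves the lower bound if $\Gamma_n<\sqrt n$, or if $n$ is below an absolute constant. **From now on, $\Gamma_n\ge\sqrt n$ and $n$ is sufficiently large.** All estimates are uniform in the domain and the norm.

We reserve some room for breaking ties. Choose $x^-,x^+\in X$ such that $\omega=x^+-x^-$ has norm one, and choose $\ell\in K$ with $\langle\ell,\omega\rangle=1$. Put
$$
X'=\tfrac12X+\tfrac14(x^-+x^+),\qquad\eta=r_J/8 .
$$
By convexity, $X'+\beta\omega\subset X$ whenever $|\beta|\le1/4$.

The next lemma turns small depth into a system of caps. The number of coarse caps will be small compared with the reciprocal of the measure of a fine cap.

**Lemma B.2.** *There exist a finitely supported probability measure $\nu$ on $X'$, an integer $1\le T\le J$, margins $\rho_t\ge r_J$ and numbers $\kappa_t\in[n^{1/3},n]$ for $1\le t\le T$, and affine functions $a_t^y$ with gradients in $K$ for $y\in\operatorname{supp}\nu$, such that:*

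*(a) $\sum_t\rho_t\kappa_t\ge c\Gamma_n$, and $\sum_{i<t}\kappa_i\le\kappa_t/100$ for every $t$.*

*(b) $a_t^y(y)\ge\rho_t/2$ and $\nu\{a_t^y>0\}\le e^{-0.99\kappa_t}$.*

*(c) As $y$ varies, the tuple $(a_1^y,\dots,a_{t-1}^y)$ takes at most $e^{\kappa_t/100}$ values.*

*(d) All the numbers $\langle\ell,y\rangle$ lie in one interval of length $\eta$.*

*Proof.* **A common profile.** The set $X'$ is a copy of $X$ scaled by $1/2$. So there is a finitely supported $\mu$ on $X'$ for which
$$
I(x)=\int_0^1\min\{n,\ln(1/\operatorname{dep}_\mu(x,r))\}\,dr
$$
has mean at least $\Gamma_n/4$. Since $I\le n$, the set where $I\ge\Gamma_n/8$ has measure at least $1/n$.

Let $k_j(x)$ be the integer part of the integrand at $r=r_j$. By monotonicity, $I(x)\le2+\sum_{j\le J}r_jk_j(x)$. Classify the points with $I\ge\Gamma_n/8$ by the vector $(k_j(x))_{j\le J}$ and by $\lfloor\langle\ell,x\rangle/\eta\rfloor$. Some class $U_0\subset\operatorname{supp}\mu$ has $\ln\mu(U_0)\ge-CJ^2$. We work inside $U_0$, which ensures (d).

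**An extremal pair.** Let $U\subset U_0$ be nonempty and let $k\in\{0,\dots,n\}^J$. Call $(U,k)$ *admissible* if, for each $x\in U$ and $j\le J$, some $g_j(x)\in K$ satisfies
$$
\mu\{y\in U:\langle g_j(x),x-y\rangle<r_j\}\le e^{-k_j}. \tag{5}
$$
Among the finitely many admissible pairs, choose one that maximizes the potential
$$
V+J^2\ln\mu(U),\qquad\text{where }V=\sum_jr_jk_j .
$$
The class $U_0$ with its profile is admissible, and its potential is at least $\Gamma_n/8-2-CJ^4\ge\Gamma_n/16$. Hence
$$
V\ge\Gamma_n/16\ge\sqrt n/16,\qquad\ln(1/\mu(U))\le V/J^2. \tag{6}
$$

**Covering.** For $x\in U$, define the inner cap
$$
H_j(x)=\{y:\langle g_j(x),x-y\rangle<r_j/2\}.
$$
For $j<J$, put $b_j=k_{j+1}+J^3/r_{j+1}$. We claim that if $b_j\le n$, then at most $e^{b_j}$ of the caps $H_j(x)$ cover all of $U$ except for a set of measure below $\mu(U)/(2J)$.

Select caps one at a time, and let $U'$ be the part of $U$ not yet covered. While $\mu(U')\ge\mu(U)/(2J)$, some $x\in U'$ has $\mu(U'\cap H_j(x))>e^{-b_j}$. Otherwise we could replace $U$ by $U'$ and $k_{j+1}$ by $b_j$, using $g_j(x)$ at level $j+1$. The new pair would be admissible, and the potential would grow by at least $J^3-J^2\ln(2J)>0$. So each selected cap covers new mass above $e^{-b_j}$, and the claim follows.

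**Choosing the levels.** We use a standard regularization from chaining [13]. Put $v_j=r_jk_j$. Call $j$ a *peak* if $v_i\le2^{|i-j|/2}v_j$ for all $i$.

For any $i$, an index $j$ that maximizes $2^{-|i-j|/2}v_j$ is a peak, and it satisfies $v_i\le2^{-|i-j|/2}v_j$. Summing over $i$ shows that the $v_j$ at peaks add up to at least $V/6$. Discard the peaks with $v_j<V/(12J)$. Among the rest, keep the residue class modulo $16$ with the largest sum. This leaves $j_1<\dots<j_T$. Set $\rho_t=r_{j_t}$ and $\kappa_t=k_{j_t}$. Then
$$
\sum_t\rho_t\kappa_t\ge V/192,\qquad\rho_t\kappa_t\ge V/(12J). \tag{7}
$$

The peak property gives $k_i\le2^{-(j_t-i)/2}\kappa_t$ for $i\le j_t$. Consecutive selected levels differ by at least $16$. Thus $\sum_{i<t}\kappa_i\le\kappa_t/255$, and (a) follows from (6) and (7). In the same way, for large $n$,
$$
\sum_{i<t}b_{j_i}\le\frac{\sqrt2}{255}\kappa_t+\frac{J^3}{\rho_t}\le\Big(\frac{\sqrt2}{255}+\frac{12J^4}V\Big)\kappa_t\le\frac{\kappa_t}{100}. \tag{8}
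$$
For large $n$, (6) and (7) also give
$$
\kappa_t\ge n^{1/3},\qquad\ln(2/\mu(U))\le\kappa_t/100. \tag{9}
$$

**The measure.** By (8), $b_{j_t}\le n$ for $t<T$, so the covering claim applies at these levels. At level $j_T$, use all the inner caps, which cover $U$. The set $U^*$ of points of $U$ covered at all $T$ levels has $\mu(U^*)\ge\mu(U)/2$. Let $\nu$ be $\mu$ conditioned on $U^*$.

For $y\in U^*$ and $t\le T$, choose a selected cap $H_{j_t}(x)$ that contains $y$, and define
$$
a_t^y(z)=\rho_t-\langle g_{j_t}(x),x-z\rangle .
$$
Then (b) follows from the definition of the inner cap, (5) and (9). Property (c) follows from (8). ∎

*Proof of the lower bound.* It remains to show that $\mathcal E_n^-\ge c\Gamma_n/n$.

**A random tree.** Take a rooted tree of depth $T$ in which each node of depth $t-1$ has $\lceil e^{\kappa_t/4}\rceil$ children. By (a), there are at most $e^{\kappa_t/2}$ nodes of depth $t$. The *path* of a leaf consists of the leaf and its ancestors other than the root.

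Call $a_1^y,\dots,a_T^y$ the *labels* of $y$. Working down the tree, give each node $u$ of depth $t\ge1$ a point $y_u$. Draw it from $\nu$ conditioned on its first $t-1$ labels being those of the parent's point, using fresh randomness at each node. Put $a_u=a_t^{y_u}$ and $\rho_u=\rho_t$. By (b), every leaf $v$ satisfies
$$
a_u(y_v)\ge\rho_u/2\qquad\text{for all $u$ on the path of $v$.} \tag{10}
$$

Call $v$ *clean* if $a_u(y_v)\le0$ for every non-root node $u$ off its path. Fix $v$ and such a node $u$, of depth $t$. Their last common ancestor has depth $i<t$. Let $\zeta$ be the tuple of its first $i$ labels, which is empty if $i=0$.

The tuple $\zeta$ has the same law as under $\nu$, and we write $\nu(\zeta)$ for its probability. Given $\zeta$, the point $y_v$ has law $\nu(\cdot\mid\zeta)$ and is independent of $a_u$. By (b) and (c),
$$
\Pr[a_u(y_v)>0]\le\sum_\zeta\nu(\zeta)\,\frac{e^{-0.99\kappa_t}}{\nu(\zeta)}\le e^{-0.98\kappa_t}.
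$$
So each fixed leaf is clean with probability at least $1-\sum_te^{-0.48\kappa_t}\ge3/4$.

Also, for every outcome, the union of the sets $\{a_u>0\}$ has $\nu$-measure at most $\sum_te^{-0.49\kappa_t}<1$. Hence some $x^*\in X$ has $a_u(x^*)\le0$ for all $u$.

**The losses.** Form a random set $A$ of marked nodes, marking each node of depth $t$ independently with probability $p_t=\kappa_t/(16n)$. By (a), $\sum_tp_t\le1/2$. Define
$$
f_A(x)=\max\Big\{0,\ \max_{u\in A}\big(a_u(x)-\rho_u/4\big)\Big\},
$$
with $f_\emptyset=0$. These losses satisfy Assumption 2.1. They are nonnegative and vanish at $x^*$.

View the sample $S$ as the multiset of $n$ independent sets $A_1,\dots,A_n$. A node of depth $t$ is never marked with probability $(1-p_t)^n\ge e^{-\kappa_t/8}$. Descend from the root, always moving to the first child that is never marked. The descent fails with probability at most $\sum_t\exp(-e^{\kappa_t/8})\le1/4$. Otherwise it ends at a leaf $v(S)$.

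Call $S$ *misleading* if the descent succeeds and $v(S)$ is clean. The descent depends only on the marks, which are independent of the points $y_u$. We can therefore fix the points so that $S$ is misleading with probability at least $1/2$.

Let $S$ be misleading, and let $x\in X$ be within $\eta$ of $y_{v(S)}$. No node on the path is marked in the sample, and every node off the path has $a_u(x)\le\eta<\rho_u/4$. Hence $F_S(x)=0$.

On the other hand, (10) gives $a_u(x)-\rho_u/4\ge\rho_u/8$ on the path. With probability at least $p_t/2$, a fresh set $A$ marks the path's node of depth $t$ and no other node of the path. These events are disjoint, so
$$
F_S(x)=0,\qquad F(x)\ge\sum_t\frac{\rho_tp_t}{16}\ge\frac{c\,\Gamma_n}n . \tag{11}
$$

**Making the minimizer unique.** We finish by encoding the sample in the minimizer, an idea used in other forms in [2, 10].

There are finitely many possible sets $A$. Assign them rationally independent numbers $z_A$ in the interval from (d). The averages $z_S=\frac1n\sum_iz_{A_i}$ are then distinct for distinct multisets $S$. For misleading $S$, let
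$$
x_S=y_{v(S)}+\big(z_S-\langle\ell,y_{v(S)}\rangle\big)\,\omega .
$$
This point lies in $X$ and is within $\eta$ of $y_{v(S)}$, so it satisfies (11). Also $\langle\ell,x_S\rangle=z_S$.

Put $B=1+2\max_A|z_A|$. For a probability vector $\lambda$ on the misleading samples, write $x_\lambda=\sum_{S'}\lambda_{S'}x_{S'}$. Define
$$
G(x)=\min_\lambda\Big\{\sum_{S'}\lambda_{S'}z_{S'}^2+B\|x-x_\lambda\|\Big\},\qquad h_A(x)=G(x)-2z_A\langle\ell,x\rangle .
$$
The function $G$ is a partial minimum of a jointly convex function, so each $h_A$ is convex. Each $h_A$ is also $2B$-Lipschitz. For misleading $S$, the sample average $h_S$ satisfies
$$
\begin{aligned}
h_S(x)+z_S^2&=\min_\lambda\Big\{\sum_{S'}\lambda_{S'}(z_{S'}-z_S)^2+B\|x-x_\lambda\|-2z_S\langle\ell,x-x_\lambda\rangle\Big\}\\
&\ge\min_\lambda\Big\{\sum_{S'}\lambda_{S'}(z_{S'}-z_S)^2+\|x-x_\lambda\|\Big\}.
\end{aligned}
$$
Both sides vanish at $x_S$, and the right side is positive everywhere else. So $x_S$ is the unique minimizer of $h_S$.

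Finally, use the losses $\frac12(f_A+\theta h_A)$ with $0<\theta\le1/(2B)$. They satisfy Assumption 2.1. On a misleading sample, $x_S$ minimizes $F_S$ and uniquely minimizes $h_S$, so it is the only empirical minimizer. Comparing with $x^*$ and using (11), its excess risk is at least $\frac12(c\Gamma_n/n-2B\theta)$.

Taking $\theta$ small gives $\mathcal E_n^-\ge c\Gamma_n/n$. Together with Lemma B.1, this completes the proof of Theorem 3.1. ∎
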